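# Approximation Limits of Stealthy Feature Manipulation Attacks Against Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study an adversary who wants to erase one least squares coefficient while moving the others as little as possible in the $\ell_p$ norm. If the adversary inserts data points of bounded energy, this is a convex problem for any number of points. If the adversary modifies the feature matrix, within a Frobenius budget below its smallest singular value, the limit of efficient attacks is set by $\gamma_p$, the $L_p$ norm of a standard Gaussian variable. For fixed rational $p>2$, it is NP-hard to stay within a factor $c$ of the budget and a factor $\alpha$ of the optimal objective whenever $c\alpha<\gamma_p$. Conversely, if the clean fit has a nonzero residual, a randomized polynomial-time algorithm attains $c=1+\varepsilon$ and $\alpha=\gamma_p+\varepsilon$ for any fixed $\varepsilon>0$, up to an arbitrarily small additive error. Both results hold with and without a rank-one constraint. For $p=\infty$, every constant ratio is NP-hard. Finally, the least energy that reverses one sign and preserves all the others is NP-hard to approximate within any constant factor.

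**Index Terms**—Linear regression, poisoning attack, hardness of approximation, semidefinite relaxation.

## I. Introduction

Regression coefficients are often read as evidence. A small coefficient suggests that a feature is irrelevant, and a sign suggests the direction of an effect. An adversary with access to the training data can try to alter one such conclusion. The attack is harder to notice if the rest of the model looks as it did before, and in that case we call it *stealthy*.

Li, Lai, and Cui [1] studied two kinds of adversary. For one who inserts a single data point, they found the best attack on one coefficient in closed form, and they treated the stealthy problem by Lasserre's relaxation. For one who adds a rank-one matrix to the features, they considered a single coefficient with no stealth requirement, and gave an alternating method whose limit points are critical. They asked about several inserted points and about modifications of unrestricted rank.

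This paper determines how far their stealthy attack can be extended in these directions. They measure the changes in the $\ell_2$ norm. We also allow $p>2$, which penalizes a conspicuous change in any single coefficient more heavily.

We first consider inserted points. The reachable coefficient vectors form an explicit ellipsoid, so every convex objective gives a convex program. This short observation is our baseline.

We next consider modifications of the feature matrix, which behave very differently. A modification $\Delta$ acts on the fit through $\Delta\hat\beta$, so a long coefficient vector $\hat\beta$ serves as a lever. The adversary can cheaply inflate some coefficients and use them to move the target. Under a stealth requirement, this means finding a long vector in a given convex set. Our main result turns this effect into a sharp threshold,
$$\gamma_p=\big(\mathbb E|\mathcal N(0,1)|^p\big)^{1/p},\qquad \gamma_2=1,\quad \gamma_4=3^{1/4},\quad\gamma_\infty=\infty .$$
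Theorem 2 shows that no efficient attack beats $\gamma_p$ unless NP is easy. Theorem 3 attains it for finite $p$, with an arbitrarily small excess of energy and additive error, provided that the clean residual is nonzero. The threshold is the same for rank-one and unrestricted attacks.

Finally, we ask only that one sign be reversed and all other signs be kept. Theorem 4 shows that the required energy has no constant-factor approximation unless P = NP.

Several lines of earlier work are relevant. Gradient-based poisoning appears in [2], [3], and attacks designed to evade detection in [4]. Reachability by inserted data is studied in [5], and concentration of an attack on few points in [6]. Waldén, Karlson, and Sun [7] found the smallest modification that makes one *given* vector the least squares solution; see [8] for a recent account. The unrestricted case of our Lemma 1 is their construction. To our knowledge, neither a lower bound nor an approximation guarantee has been published for stealthy modifications.

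The constant $\gamma_p$ comes from subspace approximation. Deshpande, Tulsiani, and Vishnoi [9] identified it there, and Guruswami, Raghavendra, Saket, and Wu [10] proved the NP-hardness that we use. For $p=\infty$ we use a result of Brieden [11]. Our contribution is to show that this problem embeds in least squares attacks, and that attacks on general data have no worse ratio. The algorithm combines Lasserre's relaxation [12], reweighting in the spirit of [13], [14], and sign rounding as in [9], [15]. The reduction for signs adapts the encoding of two-prover games by quadratic programs [16].

Section II treats inserted points and Section III treats modifications. Section IV gives a small example, Section V concludes, and the Appendix analyzes the rounding.

## II. Attacking with Adversarial Data Points

### A. Problem formulation

Let $X\in\mathbb R^{n\times m}$ have full column rank and smallest singular value $\sigma_m$, and let $y\in\mathbb R^n$. Put $S=X^\top X$ and $\beta_0=S^{-1}X^\top y$. We write $\|\cdot\|$ for the Euclidean norm.

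To attack coefficient $i$, let $\bar\beta$ be $\beta_0$ with its $i$th entry replaced by zero. Let $\Lambda$ be the identity matrix with its $i$th diagonal entry replaced by $\lambda>0$. The adversary minimizes
$$f_p(\hat\beta)=\|\Lambda(\hat\beta-\bar\beta)\|_p, \tag{1}$$
where $\hat\beta$ is the least squares solution after the attack. The objective of [1, Sec. II-C], with trade-off parameter $\lambda^2$, is $f_2^2/2$.

### B. Attacking with any number of points

**Theorem 1.** *Suppose the adversary inserts $q$ points $u_l=(x_l,y_l)$ with $\|u_l\|\le\eta$, and let $E=q\eta^2>0$. A vector $\beta$ is reachable if and only if $s=S(\beta-\beta_0)$ satisfies*
$$\|s\|^2+E\,s^\top\beta\le E^2/4. \tag{2}$$
*Every such vector is reached by $q$ copies of one point.*

*Proof.* Put $G=\sum_l u_lu_l^\top$ and $a=(-\beta,1)$. The normal equations say that $Ga=(s,t)$ for some scalar $t$. Since $0\preceq G\preceq EI$,
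$$\|s\|^2+t^2=\|Ga\|^2\le E\,a^\top Ga=E(t-s^\top\beta).$$
This gives (2), because $Et-t^2\le E^2/4$.

Conversely, let $v=(s,E/2)$. Then (2) reads $\|v\|^2\le E\,v^\top a$. The points $u_l=v/\sqrt{q\,v^\top a}$ therefore have norm at most $\eta$, and they give $Ga=v$. ∎

The quadratic part of (2) is $S^2+ES\succ0$, so the reachable set is an ellipsoid. Minimizing (1) is thus a convex program for every $p\ge1$, also under sign constraints.

## III. Feature Modification Attack Analysis

The adversary now replaces $X$ by $X+\Delta$. We call $\|\Delta\|_F$ the energy. As in [1], it is kept below $\sigma_m$, so that $\hat\beta(\Delta)=(X+\Delta)^\dagger y$ is the unique solution. The problem is
$$\mathrm{OPT}=\min_{\|\Delta\|_F\le\eta} f_p(\hat\beta(\Delta)). \tag{3}$$
Its *rank-one version* also requires $\operatorname{rank}\Delta\le1$.

Inputs are rational and written in binary, and $p$ is a fixed rational number or $\infty$. A *$(c,\alpha)$-approximation* receives an instance with $c\eta<\sigma_m$ and a tolerance $\zeta>0$. In polynomial time it returns $\Delta$, of rank at most one in the rank-one version, such that
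$$\|\Delta\|_F\le c\eta,\qquad f_p(\hat\beta(\Delta))\le\alpha\,\mathrm{OPT}+\zeta .$$
A randomized algorithm must succeed with probability at least $2/3$.

### A. Describing attacks by two vectors

For $\beta\in\mathbb R^m$ and $0\ne w\in\mathbb R^n$, define
$$k=-X^\top w,\qquad u=y-X\beta-w,\qquad P=I-ww^\top/\|w\|^2 .$$
Take $g=k$ in the rank-one version and $g=\beta$ in the unrestricted version. If $g^\top\beta\ne0$, put
$$\Delta(\beta,w)=\frac{wk^\top}{\|w\|^2}+\frac{Pu\,g^\top}{g^\top\beta},\qquad
\mathcal E(\beta,w)^2=\frac{\|k\|^2}{\|w\|^2}+\frac{\|u\|^2\|g\|^2}{(g^\top\beta)^2}. \tag{4}$$
For $g=k$ this matrix has rank at most one.

For an attack $\Delta$, let $\hat r=y-(X+\Delta)\hat\beta$ be the new residual. Call $\Delta$ *generic* if
$$\omega(\Delta):=\big(\hat r^\top(y-X\hat\beta)\big)\big(\hat r^\top X\hat\beta\big)\ne0 .$$

**Lemma 1.** *(a) The vector $\beta$ solves the normal equations for $X+\Delta(\beta,w)$ and $y$, and $\|\Delta(\beta,w)\|_F\le\mathcal E(\beta,w)$.*

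*(b) Let $\Delta$ be generic with $\|\Delta\|_F<\sigma_m$, and of rank one in the rank-one version. Put $\beta=\hat\beta(\Delta)$, and let $w$ be the projection of $y-X\beta$ onto $\hat r$. Then $w,k,g$ and $g^\top\beta$ are nonzero, and $\mathcal E(\beta,w)\le\|\Delta\|_F$.*

*Proof.* (a) For $\Delta=\Delta(\beta,w)$ we have $(X+\Delta)^\top w=0$. The residual $w+u-w\,k^\top\beta/\|w\|^2-Pu$ is a multiple of $w$, so the normal equations hold. The two terms of $\Delta$ are orthogonal, which gives the energy bound.

(b) Genericity gives $w\neq0$ and $k^\top\beta\ne0$. Since $w$ is a multiple of $\hat r$, we have $k=\Delta^\top w$ and $u=P(y-X\beta)=P\Delta\beta$. Hence
$$\|\Delta\|_F^2=\|k\|^2/\|w\|^2+\|P\Delta\|_F^2,\qquad \|P\Delta\|_F\ge\|u\|/\|\beta\| .$$
This settles the case $g=\beta$. If $\Delta$ has rank one, its rows are multiples of $k^\top$. Then $P\Delta=uk^\top/(k^\top\beta)$, which settles the case $g=k$. ∎

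### B. A family of hard datasets

Given a matrix $C$ with $M$ columns, a vector $b\in\mathbb R^M$, and numbers $\rho>0$ and $L\ge1$, let
$$X=\begin{bmatrix}L&0\\0&I_M\\0&LC\\0&0\end{bmatrix},\qquad
\beta_0=\begin{bmatrix}1/L\\ b\end{bmatrix},\qquad y=X\beta_0+\rho\,e_n . \tag{5}$$
The last block of $X$ is a single row, and $e_n$ is the last coordinate vector. Then $S\succeq I$, the clean solution is $\beta_0$, and the clean residual is nonzero. The target is the first coefficient. We write coefficient vectors as
$$\beta(t,x)=\big((1-t)/L,\ b+x\big).$$

For large $\rho$ and much larger $L$, the next lemma says that $x$ can move almost freely in $\ker C$ and hardly at all outside it. A change $t$ in the target costs at least about $|t|/\|b+x\|$.

**Lemma 2.** *(a) If $Cx=0$ and $x^\top(b+x)\ne0$, then $\beta(t,x)$ is a least squares solution after a rank-one attack with*
$$\|\Delta\|_F^2\le\frac{\|x\|^2}{\rho^2}+\frac{t^2\|x\|^2}{(x^\top(b+x))^2}.$$

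*(b) Let $H=\rho+1+\|b\|$. If $\Delta$ has any rank, $\|\Delta\|_F\le1/2$, and $\hat\beta(\Delta)=\beta(t,x)$, then*
$$\|Cx\|\le 2H/L,\qquad |t|\le\|\Delta\|_F\|b+x\|+2H/L .$$

*Proof.* (a) Use Lemma 1(a) with $w=(0,-x,0,\rho)$. Then $u=(t,0,0,0)$ and $g=k=(0,x)$.

(b) Let $\delta=\hat\beta-\beta_0=(-t/L,x)$. The normal equations give
$$S\delta=\Delta^\top\hat r-X^\top\Delta\hat\beta. \tag{6}$$
We have $\|\beta_0\|\le H$, and by optimality $\|\hat r\|\le\|y-(X+\Delta)\beta_0\|\le H$. Multiply (6) by $XS^{-1}$. Both $XS^{-1}$ and $XS^{-1}X^\top$ have spectral norm at most one, so
$$\|\delta\|\le\|X\delta\|\le\tfrac12(H+\|\hat\beta\|)\le H+\tfrac12\|\delta\| .$$
Thus $\|\delta\|\le2H$ and $\|X\delta\|\le2H$. In particular $L\|Cx\|\le2H$ and $|t|\le2H$.

The first row of (6) is $-Lt=(\Delta^\top\hat r)_1-L(\Delta\hat\beta)_1$. Therefore
$$|t|\le\frac H{2L}+\|\Delta\|_F\|\hat\beta\|\le\frac H{2L}+\|\Delta\|_F\|b+x\|+\frac{1+2H}{2L}.$$
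The claim follows because $H\ge1$. ∎

### C. A lower bound for attacks with small changes

For a rational matrix $A$, let $\psi_p(A)=\min_{\|z\|=1}\|Az\|_p$. We use the following known result.

**Fact 1.** *For fixed $2<p\le\infty$, it is NP-hard to approximate $\psi_p(A)$ within any constant factor smaller than $\gamma_p$.*

For finite $p$ this is the hyperplane case of subspace approximation [10]. For $p=\infty$ it follows from the hardness of approximating the width of a point set [11], taking the pairwise differences as the rows of $A$. See [9] for this formulation.

**Theorem 2.** *Fix $2<p\le\infty$ and constants $c,\alpha\ge1$ with $c\alpha<\gamma_p$. Neither version of (3) has a deterministic $(c,\alpha)$-approximation unless $\mathrm P=\mathrm{NP}$, or a randomized one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if $c\eta\le\sigma_m/2$, the clean residual is nonzero, and the algorithm may use any rank while competing with the rank-one optimum.*

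*Proof.* Increasing $c$ slightly, assume that it is rational. Fix a small rational $\varepsilon>0$.

*Step 1: from a matrix to a subspace.* Let $A$ have $N$ rows. We may assume that it has full column rank, since otherwise $\psi_p(A)=0$. Scale it so that its smallest singular value lies in $[1,2]$. Then $\psi=\psi_p(A)$ lies in $[N^{-1/2},2]$.

Take $K=\lceil2\sqrt N/\varepsilon\rceil$ and an integer $R$ with $KR^{2/p-1}\le\varepsilon/\sqrt N$. Since $p>2$ is fixed, $R$ can be taken polynomial in $N$. Let $\mathcal V\subset\mathbb R^M$ consist of the vectors
$$x=\big(Az,\ \tfrac KRz,\ldots,\tfrac KRz\big)$$
with $R^2$ copies of the last block, and put
$$\varphi=\min_{0\neq x\in\mathcal V}\frac{\|x\|_p}{\|x\|}\in[M^{-1/2},1].$$

The copies together have Euclidean norm $K\|z\|$ and $\ell_p$ norm at most $\varepsilon\psi\|z\|$. Choosing an optimal $z$ gives $\varphi\le(1+\varepsilon)\psi/K$. In the other direction, every $x\in\mathcal V$ satisfies
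$$\|x\|\le\|Az\|+K\|z\|\le(\sqrt N+K/\psi)\|Az\|_p\le(1+\varepsilon)\frac K\psi\|x\|_p .$$
So $K\varphi$ is within a factor $1+\varepsilon$ of $\psi$, and it suffices to approximate $\varphi$.

*Step 2: the dataset.* In (5), take $b=0$ and let $C$ be the orthogonal projector onto $\mathcal V^\perp$, which is rational. Set $\eta=1/(2c)$. Choose a rational constant $\rho$ with
$$\frac{4c^2(1+\varepsilon)^2}{\rho^2}+\frac{\eta^2}{(1+\varepsilon)^2}\le\eta^2 .$$
Choose an integer $L$ with $2H/L\le\varepsilon/\sqrt M\le\varepsilon\varphi$, and set $\lambda=2L/\varepsilon$. Then
$$f_p(\beta(t,x))=\big\|\big(2(1-t)/\varepsilon,\ x\big)\big\|_p .$$

*Step 3: a good rank-one attack.* Take $x\in\mathcal V$ attaining $\varphi$, scaled so that $\|x\|=2c(1+\varepsilon)$. By Lemma 2(a), a rank-one attack of energy at most $\eta$ reaches $\beta(1,x)$. Hence $\mathrm{OPT}\le2c(1+\varepsilon)\varphi$ in both versions.

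*Step 4: all attacks.* Consider any attack of energy at most $c\eta=1/2$, reaching $\beta(t,x)$. If $t\le1-\varepsilon$, its objective is at least $2\ge2\varphi$. Otherwise Lemma 2(b) gives $\|x\|\ge2(1-2\varepsilon)$ and $\|Cx\|\le\varepsilon\varphi$. Since $x-Cx\in\mathcal V$,
$$\|x\|_p\ge\varphi(\|x\|-\|Cx\|)-\|Cx\|\ge2(1-3\varepsilon)\varphi .$$

Run the assumed algorithm with $\zeta\le\varepsilon/\sqrt M$. The objective value of its output lies between $2(1-3\varepsilon)\varphi$ and $(2c\alpha(1+\varepsilon)+\varepsilon)\varphi$. It therefore approximates $\psi$ within $c\alpha(1+O(\varepsilon))$. For small $\varepsilon$ this factor is below $\gamma_p$, and Fact 1 applies. ∎

### D. A matching attack

By Lemma 1, the energy depends only on four Euclidean norms and one quadratic form in $(\beta,w)$. We will enumerate their approximate values and apply the following lemma, which is proved in the Appendix.

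**Lemma 3.** *Fix $2\le p\le\infty$ and a rational $0<\theta\le1/10$. The input consists of rational affine maps $z_0,\ldots,z_4$ of a vector $\xi$, with $z_0$ taking values in $\mathbb R^m$, a rational quadratic polynomial $Z$, a rational $a\in(0,1)$, and an integer $B$. Suppose that some $\xi$ satisfies each of*
$$\|\xi\|^2\le2^B,\quad\|z_0\|_p\le1,\quad\|z_l\|^2\le1\ \ (1\le l\le4),\quad\|z_1\|^2\ge a,\quad Z\ge1 \tag{7}$$
*with slack at least $2^{-B}$. In time polynomial in $B$ and the input length, one can find, with probability at least $\theta^2$, a rational point with*
$$\|z_0\|_p\le\Gamma(1+O(\theta)),\quad\|z_l\|^2\le1+O(\theta),\quad\|z_1\|^2\ge a-O(\theta),\quad Z\ge1-\theta .$$
*Here $\Gamma=\gamma_p$ for finite $p$, and $\Gamma=2+\sqrt{2\ln(4m)}$ for $p=\infty$.*

In the algorithm, $\theta$ is a small constant depending on $\varepsilon$ and $p$, and $B$ is a sufficiently large polynomial in the input length.

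> **Algorithm 1: Stealthy Modification Matrix Design**
>
> 1. Enumerate a sign and all powers $R_0,\ldots,R_5$ of $1+\theta$ in $[2^{-B},2^B]$.
> 2. For each choice, run Lemma 3 independently $\lceil2/\theta^2\rceil$ times, with $\xi=(\beta,w)$, $a=(1+\theta)^{-5}$, and
> $$z_0=\frac{\Lambda(\beta-\bar\beta)}{R_0},\quad z_1=\frac w{R_1},\quad z_2=\frac k{R_2},\quad z_3=\frac u{R_3},\quad z_4=\frac g{R_4},\quad Z=\pm\frac{g^\top\beta}{R_5}.$$
> 3. Form the matrix (4) for each output. Among those of energy at most $(1+\varepsilon)\eta$, return one with the least objective, evaluated to accuracy $\zeta/4$.

**Theorem 3.** *Fix $\varepsilon>0$, and consider instances with $y\notin\operatorname{col}(X)$. For both versions of (3), Algorithm 1 is a randomized $(1+\varepsilon,\gamma_p+\varepsilon)$-approximation if $2\le p<\infty$. It is a randomized $(1+\varepsilon,O(\sqrt{\log m}))$-approximation if $p=\infty$.*

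*Proof.* Write "poly" for a polynomial in the input length. Let $\zeta'$ be a rational number of order $\zeta/\Gamma$, with a sufficiently small constant.

*Step 1: a generic, nearly optimal attack of polynomial length.* We first show that $\omega$ is not identically zero on rank-one matrices. Let $r_0=y-X\beta_0\ne0$ and $\Delta=r_0d^\top$. Then
$$\omega=-\big(\hat r^\top(y-X\hat\beta)\big)(\hat r^\top r_0)(d^\top\hat\beta).$$
The three factors are rational functions of $d$. The first two equal $\|r_0\|^2$ at $d=0$. The normal equations give
$$d^\top\hat\beta=\frac{d^\top\beta_0+\|r_0\|^2d^\top S^{-1}d}{1+\|r_0\|^2d^\top S^{-1}d},$$
so the third is not identically zero either.

Parametrize $\Delta$ by its entries, or in the rank-one version by two factors of norms at most $1$ and $\eta$. On the feasible set, the smallest singular value of $X+\Delta$ is at least $\sigma_m-\eta>\varepsilon\eta$. So the objective is $2^{\mathrm{poly}}$-Lipschitz in the parameters. Shrinking an optimal solution slightly, we obtain a cube of side $2^{-\mathrm{poly}}$ of feasible parameters with objective at most $\mathrm{OPT}+\zeta'$.

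After clearing denominators, $\omega$ is a nonzero polynomial of degree $O(m)$ in the parameters. It cannot vanish on a whole grid that has more values per coordinate than its degree. The cube therefore contains a generic rational attack of polynomial length.

*Step 2: the scales.* Let $(\beta,w)$ be given by Lemma 1(b) for this attack. It has polynomial length, and $\mathcal E(\beta,w)\le\eta$. Let $R_0,\ldots,R_4$ be the least powers of $1+\theta$ that are at least, respectively,
$$(1+\theta)f_p(\beta)+\zeta',\quad(1+\theta)\|w\|,\quad(1+\theta)\|k\|,\quad(1+\theta)\|u\|+\theta\eta\frac{|g^\top\beta|}{\|g\|},\quad(1+\theta)\|g\| .$$
Let $R_5$ be the greatest power that is at most $|g^\top\beta|/(1+\theta)$, and choose the sign of $g^\top\beta$.

All six numbers lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so this choice is enumerated. The pair $(\beta,w)$ satisfies (7) with the required slack, and
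$$\frac{R_2^2}{R_1^2}+\frac{R_3^2R_4^2}{R_5^2}\le(1+O(\theta))\eta^2 .$$

*Step 3: the output.* For this choice, some run of Lemma 3 succeeds with probability at least $1-e^{-2}>2/3$. Its output $(\beta',w')$ satisfies
$$\mathcal E(\beta',w')\le(1+O(\theta))\eta\le(1+\varepsilon)\eta<\sigma_m .$$
By Lemma 1(a), the matrix (4) has at most this energy and produces exactly $\beta'$. Finally,
$$f_p(\beta')\le\Gamma(1+O(\theta))R_0\le\Gamma(1+O(\theta))(\mathrm{OPT}+3\zeta').$$
Small $\theta$ and $\zeta'$ give the claim. There are polynomially many choices to enumerate. ∎

Thus, for $2<p<\infty$ and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best achievable ratio tends to exactly $\gamma_p$ as the excess energy tends to zero. At $p=2$, the norm used in [1], the achievable ratio is $1+\varepsilon$.

### E. Reversing one sign and keeping the others

We now drop the distance objective and ask only for a sign pattern. We use the standard form of Label Cover, obtained from the PCP theorem and parallel repetition [17]–[19].

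**Fact 2.** *There is a constant $c_0>0$ with the following property. Given $\ell$ and a 3-CNF formula of size $N$, one can construct in time $N^{O(\ell)}$ a biregular bipartite graph with sides $I,J$, a label set for each side, and a map $\pi_{ij}$ from left to right labels for each edge. A labeling satisfies an edge if $\pi_{ij}$ sends the label of $i$ to that of $j$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $2^{-c_0\ell}$.*

**Theorem 4.** *Fix $G\ge1$. Given $X,y,\eta$ with $\beta_0$ entrywise positive and $G\eta\le\sigma_m/2$, it is NP-hard to distinguish between these cases:*

1. *Some rank-one attack of energy at most $\eta$ makes the first coefficient negative and keeps all the others positive.*
2. *No attack of any rank and energy at most $G\eta$ makes the first coefficient nonpositive and keeps all the others nonnegative.*

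*For $G=2^{(\log m)^{1-\varepsilon}}$ with fixed $0<\varepsilon<1$, no polynomial-time algorithm distinguishes them unless NP has quasi-polynomial-time algorithms.*

*Proof.* Let $T=\lfloor2^{c_0\ell/2}\rfloor\ge60$. By taking disjoint copies of the graph, assume that $|J|=r^2$ for an integer $r\ge T$. Put $\kappa=1/(T|I|)$.

Let $z$ have a coordinate $z_i(a)$ for each left vertex and label, and a coordinate $z_j(a')$ for each right vertex and label. Consider the polytope given by $z\ge0$ and
$$\sum_a\frac{z_i(a)}\kappa=1\quad(i\in I),\qquad z_j(a')=\sum_{a:\,\pi_{ij}(a)=a'}\frac{z_i(a)}\kappa\quad(\text{all edges } ij\text{ and labels }a'). \tag{8}$$
A labeling that satisfies all edges gives a point $z^*$ of the polytope with $r\le\|z^*\|\le2r$.

Let $D$ be the number of right labels, and put $\nu=1/(2T^2(D+1))$. We claim that, if the formula is unsatisfiable, every $z\ge0$ that violates each equation of (8) by at most $\nu$ satisfies
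$$\|z\|\le3r/T. \tag{9}$$
Indeed, each vector $z_i/\kappa$ and each vector $z_j$ has entries summing to at most $2$. Label the vertices independently, using label $a$ at $i$ with probability at least $z_i(a)/(2\kappa)$ and label $a'$ at $j$ with probability at least $z_j(a')/2$. An edge $ij$ is satisfied with probability at least
$$\tfrac14\sum_{a'}z_j(a')\big(z_j(a')-\nu\big)\ge\tfrac14\big(\|z_j\|^2-2\nu\big).$$
By regularity, the average of $\|z_j\|^2$ is at most $4/T^2+2\nu\le5/T^2$. The left vertices contribute at most $4\kappa^2|I|\le4r^2/T^2$ to $\|z\|^2$. This proves (9).

If the polytope is empty, the formula is unsatisfiable. Otherwise, use linear programming to find a point $b$ of the polytope with maximal support. Delete the coordinates where $b$ is zero, since they vanish on the whole polytope. If $\|b\|>3r/T$, the formula is satisfiable by (9). We may therefore assume that $b>0$ and $\|b\|\le3r/T\le r/2$.

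Build (5) with this $b$, the coefficient matrix $C$ of (8), $\rho=2r^2$, and an integer $L\ge2H/\nu$. Set $\eta=9/r$ and $G=T/60$. Then $G\eta\le3/20$.

Suppose the formula is satisfiable. Take $x=(z^*-b)/2$ and $t=2$. Then $Cx=0$, $b+x>0$, and the first coefficient of $\beta(t,x)$ is $-1/L$. Moreover $\|x\|\le2r$, and
$$\frac{\|x\|}{x^\top(b+x)}\le\frac{(\|z^*\|+\|b\|)/2}{(\|z^*\|^2-\|b\|^2)/4}\le\frac4r .$$
Lemma 2(a) gives a rank-one attack of energy at most $1/r+8/r=\eta$.

Suppose the formula is unsatisfiable, and an attack of energy at most $G\eta$ reaches $\beta(t,x)$ with $t\ge1$ and $b+x\ge0$. By Lemma 2(b), the vector $b+x$ violates each equation of (8) by at most $\nu$. So (9) applies, and the same lemma gives the contradiction
$$1\le G\eta\cdot\frac{3r}T+\nu=\frac9{20}+\nu<1 .$$

A large constant $\ell$ proves the first assertion. For the second, take $\ell=\lceil(\log N)^K\rceil$ with a large constant $K$. Then $\log m=O((\log N)^{K+1})$ and $\log G=\Omega((\log N)^K)$. ∎

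## IV. Numerical Example

The lever effect is already visible with two features. Let
$$X=\begin{bmatrix}1000&0\\0&1\\0&0\end{bmatrix},\qquad y=\begin{bmatrix}1\\0\\100\end{bmatrix},$$
so that $\beta_0=(0.001,0)$ and $\sigma_m=1$. Adding $(\pm\frac1{10},-\frac1{101},\pm\frac{10}{101})^\top$ to the second column gives exactly $\hat\beta=(0,\pm10)$, with energy below $0.142$.

The midpoint $(0,0)$ of these two outcomes would be the perfectly stealthy attack. It requires $(X+\Delta)^\top y=0$, and hence energy at least $\|X^\top y\|/\|y\|>9.99$. So the reachable set is far from convex, in contrast with Theorem 1.

## V. Conclusion

Stealthy attacks by inserted points are convex problems. For modifications of the feature matrix and fixed rational $p>2$, we have shown that the approximation threshold is $\gamma_p$, with or without the rank-one constraint. Keeping every other sign, or measuring the changes in $\ell_\infty$, rules out all constant ratios unless P = NP.

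Several questions remain. Our algorithm assumes a nonzero clean residual, exceeds the budget by a factor $1+\varepsilon$, and allows a small additive error. We have not shown that the excess energy can be removed, and the exponent of the running time grows quickly as $\varepsilon\to0$. The hard datasets are ill-conditioned, and Theorem 2 uses a large weight $\lambda$, so well-conditioned data may be easier. We have not treated modifications for $p<2$, and our bounds for $p=\infty$ do not match.

## Appendix: Rounding Lasserre's Relaxation

We prove Lemma 3, first for finite $p$. Let $L_l$ be the linear part of $z_l$.

**The relaxation.** Choose polynomially many rational affine functions $\ell$ whose maximum lies between $\tau^{p/2}-\theta/m$ and $\tau^{p/2}$ for $\tau\in[0,1]$. Approximate tangents will do. Introduce variables $s_1,\ldots,s_m$, and replace $\|z_0\|_p\le1$ in (7) by
$$z_{0j}^2\le1,\qquad s_j^2\le1,\qquad s_j\ge\ell(z_{0j}^2)\ \text{ for all }\ell,\qquad\sum_js_j\le1 .$$
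All constraints now have the form $q_i\ge0$ with $\deg q_i\le2$. They have a common solution with slack $2^{-\mathrm{poly}}$.

A *solution of order $K$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2K$ such that $\tilde{\mathbb E}1=1$ and
$$\tilde{\mathbb E}[F^2q_{i_1}\cdots q_{i_r}]\ge0\quad\text{whenever }\deg F+r\le K. \tag{10}$$
For constant $K$, this is a feasible semidefinite program of polynomial size.

A solution of any order $K\ge1$ defines a mean $\mu$ and a covariance $\Sigma\succeq0$ for $\xi$. It satisfies the quadratic constraints in expectation, and consequently
$$\sum_j(\tilde{\mathbb E}z_{0j}^2)^{p/2}\le1+\theta. \tag{11}$$
In particular, $\|z_0(\mu)\|_p\le2$, and $\|z_l(\mu)\|\le1$ for $l\geq1$. The convex function
$$\Phi(\mu)=\|z_0(\mu)\|_p^p+\sum_{l=1}^4\|z_l(\mu)\|^2$$
therefore lies in $[0,6]$.

**Decomposing the covariance.** Let $Q$ be the symmetric matrix of the quadratic part of $Z$, and write $\Sigma=WW^\top$ with $W$ square. Choose an orthonormal basis $o_0,o_1,\ldots$ such that $W^\top\nabla Z(\mu)$ is a multiple of $o_0$ and the other vectors diagonalize the form $W^\top QW$ on $o_0^\perp$. With $v_j=Wo_j$, we have
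$$\Sigma=\sum_{j\ge0}v_jv_j^\top,\qquad\nabla Z(\mu)^\top v_j=0\ \ (j\ge1),\qquad v_j^\top Qv_{j'}=0\ \ (1\le j<j'). \tag{12}$$
We want a solution that also satisfies
$$L_l\Sigma L_l^\top\preceq\theta^4I\quad(1\le l\le4),\qquad\|L_0v_0\|_p\le\theta^2. \tag{13}$$

**Reweighting.** Give $z_0$ the $\ell_p$ norm and the other blocks the Euclidean norm. If (13) fails, we can find a block $l$ and a vector $h$ of dual norm one with $h^\top L_l\Sigma L_l^\top h>\theta^4$. Take a top eigenvector if $l\ge1$, and a norming functional of $L_0v_0$ if $l=0$. Define
$$\chi_\pm=1\pm\tfrac14h^\top\big(z_l-z_l(\mu)\big),\qquad\tilde{\mathbb E}_\pm[\,\cdot\,]=\tilde{\mathbb E}[\chi_\pm\,\cdot\,].$$

We claim that, for $K\ge2$, both functionals are solutions of order $K-1$. Clearly $\tilde{\mathbb E}_\pm1=1$. By the bounds after (11), the affine functions $\chi_\pm$ are nonnegative at the mean of every solution of order one.

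Let $\Pi$ be a product as in (10) with $\deg F+r\le K-1$. On quadratic polynomials, the functional $q\mapsto\tilde{\mathbb E}[q\Pi]$ is nonnegative on squares and on every $q_i$. If $\tilde{\mathbb E}\Pi>0$, it is a positive multiple of a solution of order one. If $\tilde{\mathbb E}\Pi=0$, it vanishes on affine functions by Cauchy–Schwarz. In both cases $\tilde{\mathbb E}[\chi_\pm\Pi]\ge0$, which proves the claim.

The new means are $\mu\pm\Sigma L_l^\top h/4$. Block $l$ thus moves by $\pm e$, where $e$ has norm at least $h^\top e>\theta^4/4$. For $p\ge2$ and real $x,x'$,
$$\tfrac12\big(|x+x'|^p+|x-x'|^p\big)\ge(x^2+x'^2)^{p/2}\ge|x|^p+|x'|^p .$$
Apply this coordinatewise to block $l$, with exponent $2$ if $l\ge1$, and use convexity for the other blocks. One of the two signs increases $\Phi$ by at least $(\theta^4/4)^p$. Starting from the constant order $K=\lceil6(4/\theta^4)^p\rceil+2$, we therefore reach a solution of order at least one that satisfies (13).

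**Rounding.** Draw independent uniform signs $\epsilon_j$ for $j\ge1$, and put $\xi'=\mu+\sum_{j\ge1}\epsilon_jv_j$. By (12), for $\epsilon_0=\pm1$,
$$Z(\xi'+\epsilon_0v_0)=\tilde{\mathbb E}Z+\epsilon_0\Big(\nabla Z(\mu)^\top v_0+2\sum_{j\ge1}\epsilon_jv_0^\top Qv_j\Big).$$
Choose $\epsilon_0$ so that the last term is nonnegative, and output $\xi'+\epsilon_0v_0$. Then $Z\ge1$. By (13), adding $\epsilon_0v_0$ changes each of the five norms by at most $\theta^2$, so it remains to bound them at $\xi'$.

For $l\ge1$, the mean of $\|z_l(\xi')\|^2$ is $\tilde{\mathbb E}\|z_l\|^2-\|L_lv_0\|^2$, which is within $\theta^4$ of $\tilde{\mathbb E}\|z_l\|^2$. With indices $j,j'\ge1$, its variance is
$$4\sum_j\big(z_l(\mu)^\top L_lv_j\big)^2+2\sum_{j\ne j'}\big((L_lv_j)^\top L_lv_{j'}\big)^2\le6\theta^4 .$$
Here we used (13), $\|z_l(\mu)\|\le1$, and $\operatorname{tr}(L_l\Sigma L_l^\top)\le1$. By Chebyshev's inequality, all four squared norms are within $\theta$ of their means except with probability $24\theta^2$.

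The sharp Khintchine inequality [20] states that $\mathbb E|\sum_j\epsilon_ja_j|^p\le\gamma_p^p(\sum_ja_j^2)^{p/2}$ for $p\ge2$. By symmetry, it also holds when one sign is fixed. Applying it to each coordinate and using (11) gives
$$\mathbb E\|z_0(\xi')\|_p^p\le\gamma_p^p(1+\theta).$$
By Markov's inequality, $\|z_0(\xi')\|_p^p\le\gamma_p^p(1+\theta)/(1-25\theta^2)$ with probability at least $25\theta^2$. All the bounds therefore hold together with probability at least $\theta^2$.

**The case $p=\infty$.** Keep the constraints $z_{0j}^2\le1$. Omit the variables $s_j$, the first term of $\Phi$, and the last condition in (13). Reweighting then uses only the exponent $2$. Each coordinate of $z_0(\mu)$ and of $L_0v_0$ is at most one in absolute value. By Hoeffding's inequality, the remaining random sum has $\ell_\infty$ norm at most $\sqrt{2\ln(4m)}$ with probability at least $1/2$. The total success probability is at least $1/2-24\theta^2\ge\theta^2$.

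**Precision.** The constraints bound all moments by $2^{\mathrm{poly}}$. The uniform distribution on a small cube around the slack solution makes every matrix in (10) positive definite, with margin $2^{-\mathrm{poly}}$. So the ellipsoid method [21] returns an exactly feasible rational solution in polynomial time. Reweighting by a rational $h$ is exact. The decomposition (12), the tests (13), and the output need only be computed to accuracy $2^{-\mathrm{poly}}$, because $K$ can be enlarged by a constant factor and every conclusion of the lemma has constant slack. ∎
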